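# Multi-Way Sensitivity Analysis with Exponentially Fewer Propagations

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint effect of $n$ parameters on a posterior marginal of a Bayesian network is a quotient of two polynomials with $2^n$ coefficients each. When the parameters are spread over the network, available methods spend on the order of $2^n/n$ or more junction-tree propagations on these coefficients in the worst case. We show that about $2^{n/2}$ propagations, followed by computations within single cliques, suffice. If one propagation costs $S$ operations, the whole analysis can be done in $O(2^{(0.64+\varepsilon)n}S+2^{4n})$ operations, and also in $O(2^{(7/9+\varepsilon)n}S+2^{(1+\varepsilon)n})$ operations. The same bounds hold for analysing all $n$-subsets of $m$ parameters at once, with $2^n$ replaced by the number of coefficients. We further show that no method based on a single order of contraction has an exponent below $2/3$, even with fast matrix multiplication.

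## 1 INTRODUCTION

The probabilities in a Bayesian network are estimates, and a *sensitivity analysis* shows how far the network's conclusions depend on them. A one-way analysis varies one parameter at a time. Since errors in different parameters can reinforce one another, one also wants $n$-way analyses, in which $n$ parameters vary together.

Castillo et al. (1997) and Coupé & van der Gaag (1998) reduced such analyses to finding the coefficients of a rational function. Kjærulff & van der Gaag (2000) then proved that one inward and two outward propagations in a junction tree give the one-way functions for all parameters. They extended this to $n$ parameters that lie in a common clique. For parameters in arbitrary positions they solve a system of equations, and the number of propagations then grows almost in proportion to the number of coefficients.

In this paper, we remove the common-clique condition at a much lower price. Suppose that $m$ parameters are given, anywhere in the network, and that the sensitivity functions of all their $n$-subsets are wanted. The numerators together have
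$$N=\sum_{j=0}^{n}\binom mj$$
coefficients, as do the denominators. A single $n$-way analysis is the case $m=n$, with $N=2^n$. Our main result, Theorem 7, computes all coefficients in $O(N^{0.64+\varepsilon}S+N^4)$ operations, where $S$ is the cost of one propagation. For smaller networks it gives $O(N^{7/9+\varepsilon}S+N^{1+\varepsilon})$ operations, which is almost linear in the size of the output when $S\le N^{2/9}$.

The method has two parts. The first is a propagation that sends only about $\sqrt N$ messages along each link, chosen so that every coefficient can be recovered at some clique. The second is a fast way of combining the messages that meet at a clique.

Section 2 defines the coefficients and the measure of cost. Section 3 discusses available methods and proves a limit for a broad class of them. Sections 4 and 5 develop the two parts of our method, and Section 6 combines them. Section 7 discusses limitations.

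## 2 THE COEFFICIENTS

Consider a Bayesian network over a set $V$ of discrete variables, and an output $p(a\,|\,e)$. Let $x_1,\dots,x_m$ be the parameters under study, and let $t_i$ be the deviation of $x_i$ from its specified value. Each parameter belongs to the probability table of one variable. We write $I_B$ for the set of indices of the parameters of variable $B$, and assume that its table has the form
$$\theta_B(t)=\theta_B^0+\sum_{i\in I_B}t_i\,\theta_B^i .$$
This holds under proportional co-variation of parameters from different conditional distributions, and under every other affine scheme of co-variation. Evidence on $B$ is entered by setting to zero the entries of $\theta_B^0$ and $\theta_B^i$ that contradict it.

A set $Z\subseteq\{1,\dots,m\}$ is *admissible* if it has at most one element in each $I_B$. For such a set, let $\theta_B^Z=\theta_B^i$ if $Z\cap I_B=\{i\}$, and let $\theta_B^Z=\theta_B^0$ if $Z\cap I_B=\emptyset$. The following property is well known (Castillo et al. 1997).

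**Theorem 1** *We have*
$$p(e)(t)=\sum_{Z\text{ admissible}}\gamma(Z)\prod_{i\in Z}t_i,\qquad\text{where}\quad \gamma(Z)=\sum_V\prod_{B}\theta_B^Z .$$
*The same holds for $p(a,e)(t)$, with coefficients $\alpha(Z)$ obtained by adding $a$ to the evidence.*

*Proof:* Expand the product in $p(e)(t)=\sum_V\prod_B\theta_B(t)$. □

Put $\alpha(Z)=\gamma(Z)=0$ for inadmissible $Z$. If only the parameters in a set $X$ vary, then
$$p(a\,|\,e)=\frac{\sum_{Z\subseteq X}\alpha(Z)\prod_{i\in Z}t_i}{\sum_{Z\subseteq X}\gamma(Z)\prod_{i\in Z}t_i}.$$
The $2N$ numbers $\alpha(Z),\gamma(Z)$ with $|Z|\le n$ thus specify all $n$-way sensitivity functions. It suffices to describe the computation of the $\gamma(Z)$.

We assume that a junction tree is given, with each table assigned to a clique. Let $d_K$ be the number of neighbours of clique $K$ plus the number of tables assigned to it, and put
$$S=\sum_K d_K\,|\mathrm{dom}(K)| .$$
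Up to a constant factor, this is the cost of loading the tree and performing a standard propagation. We count exact arithmetic operations on real numbers. Constants hidden by $O(\cdot)$ depend at most on $\varepsilon$.

## 3 AVAILABLE METHODS

One group of methods repeats a full propagation with different parameter values. A propagation yields $p(e)$ and all its first derivatives (Kjærulff & van der Gaag 2000, Darwiche 2003), as does automatic differentiation (Ballester-Ripoll & Leonelli 2023). Chan & Darwiche (2004) obtain second derivatives by repetition, and for fixed $n$ this approach takes $O(m^{n-1})$ propagations. Since a value and a gradient give at most $m+1$ independent linear equations, a system that determines $N$ unknowns needs at least $N/(m+1)$ propagations. For $m=n$, Kjærulff & van der Gaag count $2n+1$ equations per propagation. At most $n+1$ of these are independent, however, because all one-way functions agree at the current parameter values.

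A second group works on tables of coefficients directly. Coupé et al. (2000) send such tables through the junction tree, so that a message that has passed $j$ parameters consists of up to $2^j$ tables. Computations of this kind can be accelerated by fast matrix multiplication (Dorn 2006, Austrin et al. 2019). Related bounds are known for acyclic database queries, where the output may also be sparse. There the input size is multiplied by a power of the output size. For semiring algorithms this power approaches $1$ as the queries grow (Hu 2025). For join-project queries, Hu (2024) obtains the power $5/6$ if the exponent of matrix multiplication is $2$.

We use one result on matrix multiplication, which builds on OpenAI (2026).

**Theorem 2** (Uznański 2026, Theorem 1.1) *Let $c_1,c_2,c_3\ge0$ satisfy $c_3\le c_1c_2/(c_1+c_2)$, where $0/0=0$. For every $\varepsilon>0$, a real matrix product whose three dimensions are, in any order, at most $H^{c_1}$, $H^{c_2}$ and $H^{c_3}$ takes $O(H^{c_1+c_2+\varepsilon})$ operations.*

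The bound is uniform when the exponents range over a bounded set. Indeed, rounding $c_1$ and $c_2$ up to a fine grid, and taking $c_3$ as large as allowed, leaves finitely many shapes.

Faster matrix multiplication alone can take the second group of methods only so far. Fix the structure of a network, and regard the likelihood tables of its observed variables as inputs. A *contraction scheme* is a rooted binary tree with one leaf for each input. Every inner node applies an arbitrary fixed bilinear map to the vectors of its children, and the root returns the coefficients. This covers variable elimination, the inward propagation of coefficient tables, and the tensor networks of Austrin et al. (2019). The next proof applies their rank argument.

**Theorem 3** *Let $n$ be a positive multiple of $3$ and let $\ell\ge n$. There is a network with $n$ parameters and a junction tree with $2^\ell\le S=O(\ell\,2^\ell)$, for which every contraction scheme computes a vector with at least $2^{2n/3+\ell}$ entries.*

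*Proof:* Take binary root variables $Y_1,\dots,Y_n$, with parameters $x_i=p(Y_i=1)$. Take also uniform binary root variables $W_{j,s}$ for $0\le j\le3$ and $1\le s\le\ell$, and write $W_j=(W_{j,1},\dots,W_{j,\ell})$. Divide $\{1,\dots,n\}$ into equal groups $G_1,G_2,G_3$. For $j=1,2,3$, add observed binary children with likelihood tables $f_i(Y_i,W_j)$ for $i\in G_j$, and $g_{j,s}(W_{0,s},W_{j,s})$ for all $s$.

The junction tree has a central clique $W_0$ and three arms. Arm $j$ consists of the cliques $\{W_{j,1},\dots,W_{j,s},W_{0,s},\dots,W_{0,\ell}\}$ for $s=1,\dots,\ell$, followed by the cliques $W_j\cup\{Y_i\}$ for $i\in G_j$. The families of the observed variables are attached as leaves. This gives the stated size.

Consider a node $u$ of a scheme. Call $Y_i$ *shared* if $f_i$ lies below $u$. Call $W_{j,s}$ *shared* if it occurs both in an input below $u$ and in another input. For a configuration $\sigma$ of the shared variables, extended by zeros to all root variables, set each input to the indicator of agreement with $\sigma$. The inputs below $u$ then produce a vector $\phi_\sigma$ at $u$. The other inputs, followed by evaluation of $p(e)$ at $x_i=\sigma(Y_i)$, define a linear functional $\psi_\sigma$ on the vectors at $u$. The value $\psi_{\sigma'}(\phi_\sigma)$ is non-zero exactly when $\sigma=\sigma'$. The vectors $\phi_\sigma$ are therefore linearly independent, and it remains to find a node with $2n/3+\ell$ shared variables.

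Take the lowest node that has all the $f_i$ below it. Its children divide $\{1,\dots,n\}$ into two non-empty parts.

Suppose that one part lies within a single group, and let $u$ be the child with the other part. Then at least $2n/3$ of the $Y_i$ are shared. For each $s$, the variables $W_{0,s},\dots,W_{3,s}$ connect all the $f_i$ through the tables $g_{j,s}$, so one of these four variables is shared too.

Otherwise both parts meet at least two groups, and we let $u$ be either child. Some group, say $G_1$, meets both parts, so all of $W_1$ is shared. Both parts also meet $G_2\cup G_3$, so for each $s$ one of $W_{0,s},W_{2,s},W_{3,s}$ is shared. This gives $2\ell\ge 2n/3+\ell$ shared variables. □

## 4 PROPAGATION FOR ALL SETS OF PARAMETERS

We now reduce the analysis to computations within cliques. A *local product* with $\kappa$ terms and *sides* $r_1,r_2,r_3$ is an array
$$\sum_{k=1}^{\kappa}f_k\otimes g_k\otimes h_k,\qquad f_k\in\mathbb R^{r_1},\quad g_k\in\mathbb R^{r_2},\quad h_k\in\mathbb R^{r_3}.$$
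Its *volume* is $r_1r_2r_3$. Here and below, $\otimes$ forms the array of all products of entries.

We first make the junction tree binary. Choose a root, and give each table its own leaf, which is a copy of the table's clique. Replace each clique with more than two children by a chain of copies, and add leaves with the constant table $1$ where children are missing. The result is a junction tree in which every inner node has two children and every leaf has one table. Writing $K_u$ for the clique at node $u$, we have $\sum_u|\mathrm{dom}(K_u)|=O(S)$.

**Theorem 4** *Let $2\le n\le m$ and $H=4nN$. With $O(\sqrt H\,S)$ operations, the computation of all $\gamma(Z)$ with $|Z|\le n$ reduces to local products with the following properties.*

1. *Each node $u$ has at most $(n+1)^2$ products, each with $|\mathrm{dom}(K_u)|$ terms.*
2. *All sides are at most $\sqrt H$.*
3. *The volumes add up to at most $N$.*

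*Proof:* We begin by choosing $\lambda\in(0,1]$ such that
$$(1+\lambda)^m\lambda^{-n}\le H. \tag{1}$$
If $n\ge m/2$, take $\lambda=1$; then $2^m\le2N$. Otherwise take $\lambda=n/(m-n)$. In this case $\binom mn\lambda^n(1+\lambda)^{-m}$ is the probability that a binomial variable with $m$ trials and mean $n$ equals its mode $n$. By Markov's inequality the $2n$ values below $2n$ have total probability at least $1/2$. The mode thus has probability at least $1/(4n)$, and (1) follows.

Let $U$ be a set of tables and let $Z$ be an admissible set of parameters from these tables. Define the weight
$$w_U(Z)=\lambda^{-|Z|}\prod_{B\in U}(1+\lambda|I_B|),$$
in which constant tables contribute a factor $1$. Call $Z$ *light in $U$* if $w_U(Z)\le\sqrt H$, and *heavy* otherwise. For a given $U$, this depends only on $|Z|$. We need four facts.

- Weights are at least $1$ and multiply over disjoint sets of tables. Hence a light set remains light when restricted to fewer tables.
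- We have $\sum_Z1/w_U(Z)=1$, so at most $\sqrt H$ sets are light in $U$.
- By (1), every set with $|Z|\le n$ has weight at most $H$.
- Within a single table every admissible set is light. Its weight is at most $1/\lambda+m\le2m$, whereas $N\ge m^2/2$ gives $H\ge4m^2$.

For a node $u$, let $\phi_u^Z$ be the message from $u$ to its parent when the tables $\theta_B^Z$ are used, and let $\psi_u^Z$ be the message in the opposite direction (Shafer & Shenoy 1990). The first depends only on the part of $Z$ below $u$, and the second only on the remaining part. We index them by these parts.

Let $u$ have children $u_1,u_2$. Split $Z$ into the parts $Z_1,Z_2$ below them and the remainder $Z_0$. The usual rules read
$$\phi_u^{Z_1\cup Z_2}=\sum_{K_u\setminus K_{\mathrm{parent}(u)}}\phi_{u_1}^{Z_1}\phi_{u_2}^{Z_2},\qquad 
\psi_{u_1}^{Z_0\cup Z_2}=\sum_{K_u\setminus K_{u_1}}\psi_u^{Z_0}\phi_{u_2}^{Z_2}, \tag{2}$$
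and symmetrically for $u_2$. At the root, $\psi^\emptyset=1$ and $\phi^Z=\gamma(Z)$. At every inner node,
$$\gamma(Z)=\sum_{k\in\mathrm{dom}(K_u)}\psi_u^{Z_0}(k)\,\phi_{u_1}^{Z_1}(k)\,\phi_{u_2}^{Z_2}(k). \tag{3}$$
These rules use only distributivity, so negative table entries do no harm.

We compute a message only if its index is light in the set of tables on the sending side. By the first fact, (2) then calls only for other such messages. By the second, there are at most $\sqrt H$ of them for each link and direction. The total cost is $O(\sqrt H\,S)$. If $Z$ is light in the set of all tables, $\gamma(Z)$ is now available at the root.

Consider any other admissible $Z$ with $|Z|\le n$. Call $u$ *critical* for $Z$ if $Z_1$ and $Z_2$ are light below $u_1$ and $u_2$, while $Z_1\cup Z_2$ is heavy below $u$. A critical node exists, because $Z$ is heavy at the root and light at every leaf. It is also unique. Two critical nodes cannot lie one below the other, by the first fact. Nor can their subtrees be disjoint, for then the weight of $Z$ would exceed $H$. At the critical node, $Z_0$ has weight less than $H/\sqrt H$, so all three messages in (3) have been computed.

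Whether $u$ is critical depends only on $j_1=|Z_1|$ and $j_2=|Z_2|$. Fix $u,j_1,j_2$ that occur in this way. The corresponding sets $Z$ arise from independent choices of admissible sets $Z_0,Z_1,Z_2$ with
$$|Z_1|=j_1,\qquad |Z_2|=j_2,\qquad |Z_0|\le n-j_1-j_2 .$$
By (3), their coefficients form one local product. Its sides count light sets and so are at most $\sqrt H$. No set $Z$ belongs to two products, which bounds the total volume. □

Cutting a tree at a balanced node is a standard device, and the count of light sets is Kraft's argument from coding theory. The weights allow the cut to depend on $Z$ while all cuts draw on one small stock of messages.

## 5 COMPUTATION WITHIN A CLIQUE

The usual way to compute a local product is to form the vectors $g_k\otimes h_k$ and then multiply two matrices; see the treatment of the Kruskal operator by Austrin et al. (2019). With three sides equal to $H^{1/3}$, merely writing down these vectors takes $H^{2/3}$ operations per term.

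To avoid this, we split the product into two parts. In one, $h$ is combined with $f$ first, and in the other with $g$. Splitting a form into parts that are cheap under different pairings is an idea found in Hrubeš (2026) and in the hyperclique algorithms of Alman et al. (2026) and Chan et al. (2026). The split below uses interpolation and Taylor coefficients, with a division by degree as in Croot et al. (2017).

**Theorem 5** *Let $v$ be a sufficiently large multiple of $5$, and let $M=\binom{2v}{v}$. There are matrices $P(h)$ and $Q(h)$ with $M$ columns, whose entries are linear forms in $h_1,\dots,h_M\in\mathbb R^{M/2}$, such that:*

1. *$P(h)$ has at most $M^2\,4^{-0.22v}$ rows, and $Q(h)$ has at most $M^2\,4^{-0.143v}$ rows.*
2. *For matrices $f$ and $g$ with rows $f_1,\dots,f_M$ and $g_1,\dots,g_M$, the array $\sum_{k=1}^M f_k\otimes g_k\otimes h_k$ is a linear function of the two arrays*
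$$(P(h)f)\otimes g\qquad\text{and}\qquad f\otimes(Q(h)g). \tag{4}$$
*This function does not depend on the entries of $f$, $g$ or $h$.*

*Proof:* We use polynomials in $z=(z_1,\dots,z_v)$ and multi-index notation. The polynomials of degree at most $j$ form a space of dimension $D(j)=\binom{v+j}{v}$. Since $D(v)=M$, we can fix points $\xi_1,\dots,\xi_M$ and polynomials $L_1,\dots,L_M$ of degree at most $v$ such that $L_k(\xi_{k'})$ is $1$ for $k=k'$ and $0$ otherwise. The non-negative integer points with coordinate sum at most $v$ will do. Put
$$F(z)=\sum_kL_k(z)f_k .$$

There are $\binom{2v-1}{v}=M/2$ multi-indices $l$ with $|l|=v$. We use them to index the entries $h_{k,l}$ of $h_k$. Define a linear functional on polynomials by
$$\Lambda_k(q)=\sum_{|l|=v}h_{k,l}\cdot\big(\text{the coefficient of }(z-\xi_k)^l\text{ in the expansion of }q\text{ at }\xi_k\big),$$
and apply it to vectors of polynomials entry by entry.

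For $|l|=v$, the polynomial $(z-\xi_k)^lF(z)$ equals $(z-\xi_k)^lf_k$ plus terms of degree greater than $v$ in $z-\xi_k$. Hence
$$\Lambda_k\big((z-\xi_k)^lF\big)=h_{k,l}\,f_k .$$
Expanding $(z-\xi_k)^l$ by the binomial theorem gives
$$\sum_kh_{k,l}\,f_k\otimes g_k=\sum_{\sigma+\tau=l}\binom l\sigma\sum_k(-\xi_k)^\sigma\,\Lambda_k(z^\tau F)\otimes g_k. \tag{5}$$

First consider the terms with $|\tau|\le3v/5$. Give $P(h)$ a row for each pair $(k,\tau)$ with $|\tau|\le 3v/5$, with the entry $\Lambda_k(z^\tau L_{k'})$ in column $k'$. Then $\Lambda_k(z^\tau F)$ is row $(k,\tau)$ of $P(h)f$. These terms of (5) are thus fixed linear combinations of entries of the first array in (4).

The other terms have $|\sigma|<2v/5$. Give $Q(h)$ a row for each pair $(\sigma,\beta)$ with $|\sigma|<2v/5$ and $|\beta|\le2v-|\sigma|$, with the entry $(-\xi_k)^\sigma\Lambda_k(z^\beta)$ in column $k$. Write $z^\tau L_{k'}=\sum_\beta\eta_{\tau,k',\beta}\,z^\beta$. This polynomial has degree at most $|\tau|+v=2v-|\sigma|$. The inner sum in (5) therefore equals
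$$\sum_{k',\beta}\eta_{\tau,k',\beta}\;f_{k'}\otimes\big(\text{row }(\sigma,\beta)\text{ of }Q(h)g\big).$$
This is a fixed linear function of the second array in (4), which proves part 2.

It remains to count the rows. The inequality $\binom{i+j}{i}\le(i+j)^{i+j}/(i^ij^j)$ gives
$$D(3v/5)\le2.9^v,\qquad D(2v/5)\le2.312^v,\qquad D(8v/5)\le5.66^v .$$
So $P(h)$ has $M\,D(3v/5)\le M\cdot2.9^v$ rows. The ratio $D(j+1)/D(j)=1+v/(j+1)$ decreases with $j$, so $D(j)D(2v-j)$ increases for $j\le v$. The number of rows of $Q(h)$ is thus at most
$$\sum_{j<2v/5}D(j)D(2v-j)\le v\,D(2v/5)\,D(8v/5)\le v\cdot13.1^v .$$
Part 1 follows for large $v$, since $M\ge4^v/(2v+1)$, $\;2.9/4<4^{-0.22}$ and $13.1/16<4^{-0.143}$. □

The arrays in (4) are large, but we need only their sums over many blocks of $M$ terms. Such a sum is a long rectangular matrix product. That these products cost little more than reading their factors goes back to Lotti & Romani (1983).

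**Theorem 6** *Consider a local product with $\kappa$ terms, sides $\sqrt H\ge r_1\ge r_2\ge r_3$, and volume at most $H$. For every $\varepsilon\in(0,1)$, it can be computed within each of the following numbers of operations:*

(a) $O(H^{0.64+\varepsilon}\kappa+H^{2.95})$;

(b) $O(H^{7/9+\varepsilon}\kappa+H^\varepsilon r_1r_2r_3)$;

(c) $O(H^{1/2+\varepsilon}\kappa+H^{O(1/\varepsilon)})$, *provided that* $r_3\le\log_2H$.

*Proof:* We may assume that $\varepsilon$ is small and $H$ is large, and it suffices to prove the bounds with a constant multiple of $\varepsilon$. By the *direct method* we mean forming the vectors $g_k\otimes h_k$ and multiplying an $r_1\times\kappa$ matrix by a $\kappa\times r_2r_3$ matrix. The terms are processed in batches, and the last batch is padded with zeros. Batch sizes are rounded down. Note that $r_2r_3\le(r_1r_2r_3)^{2/3}\le H^{2/3}$.

*Bound (b).* Write $r_1=H^{c_1}$ and $r_2r_3=H^{c_2}$, and put $c_3=c_1c_2/(c_1+c_2)$. Use the direct method with batches of $H^{c_3}$ terms. By Theorem 2, multiplying one batch costs $O(H^\varepsilon r_1r_2r_3)$. It is therefore enough to show that $c_1+c_2-c_3\le7/9$. This expression is non-decreasing in $c_1$ and in $c_2$. We may thus increase them until $c_1+c_2=1$, keeping both at most $2/3$. The expression then equals $1-c_1c_2\le7/9$.

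*Bound (c).* Here $r_2r_3\le H^{1/2+\varepsilon}$. Use the direct method with batches of $H^{1/\varepsilon}$ terms, and apply Theorem 2 with exponents $(1/2+\varepsilon,\,1/\varepsilon,\,1/2)$.

*Bound (a).* If $r_2r_3\le H^{0.64}$, use the direct method with batches of $H^{2.3}$ terms. Theorem 2 applies with exponents $(0.64,\,2.3,\,0.5)$. A batch then costs $O(H^{2.94+\varepsilon})$, as required.

Now suppose that $r_2r_3>H^{0.64}$. Together with $r_1r_2r_3\le H$, this gives
$$H^{0.32}<r_2\le r_1<H^{0.36},\qquad r_3>H^{0.28},\qquad r_1r_3<H^{0.68}.$$
Let $v$ be the largest multiple of $5$ with $4^v\le H^{0.19}$, and let $M=\binom{2v}v$. Then $4^v=\Theta(H^{0.19})$, $M\le H^{0.19}$ and $M=\Omega(H^{0.19}/\log H)$.

Divide the terms into blocks of $M$. Divide the $r_3$ coordinates of the $h_k$ into at most $4r_3/M$ groups of size $M/2$, padding with zeros. For each block, stack the matrices of Theorem 5 for all groups into two matrices $P$ and $Q$. The contribution of the block is a linear function of $(Pf)\otimes g$ and $f\otimes(Qg)$, and this function is the same for every block. We may therefore sum the two arrays over all blocks and apply the function once.

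The numbers of entries of $Pf$ and $Qg$ are at most
$$4Mr_1r_3\,4^{-0.22v}=O(H^{0.19+0.68-0.0418})\quad\text{and}\quad 4Mr_2r_3\,4^{-0.143v}=O(H^{0.19+2/3-0.02717}),$$
respectively. Both are at most $H^{0.83}$ for large $H$. Since $M\le r_2\le r_1$, the matrices $P$ and $Q$ also have at most $H^{0.83}$ entries. Each of the arrays $f,g,h$ of a block has at most $Mr_1\le H^{0.55}$ entries.

We process the blocks in batches of $H^2$, in three steps.

1. *Compute $P$ and $Q$ for all blocks of the batch.* Each is a fixed linear image of the block's array $h$. This step thus consists of two matrix products with dimensions at most $H^{0.83}$, $H^{0.55}$ and $H^2$. Since $0.55<0.83\cdot2/2.83$, Theorem 2 bounds the cost by $O(H^{2.83+\varepsilon})$.

2. *Compute $Pf$ and $Qg$ for each block.* Each product has dimensions at most $H^{0.83-c}$, $H^{0.19}$ and $H^c$, for some $c\in[0.32,0.36]$. On this interval $c(0.83-c)/0.83>0.196$. By Theorem 2 the cost is $O(H^{0.83+\varepsilon})$ per block, or $O(H^{2.83+\varepsilon})$ per batch.

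3. *Sum $(Pf)\otimes g$ and $f\otimes(Qg)$ over the batch,* and add the results to running totals. These sums are two matrix products with dimensions at most $H^{0.83}$, $H^2$ and $H^{0.55}$. They again cost $O(H^{2.83+\varepsilon})$.

There are $O(1+\kappa/(MH^2))$ batches, so these steps cost $O(H^{0.64+2\varepsilon}\kappa+H^{2.83+\varepsilon})$ in all. The final linear function has at most $2H^{1.38}$ inputs and $H$ outputs, and so costs $O(H^{2.38})$.

Finally, the two fixed linear maps have $O(H^{2.38})$ coefficients. Once the polynomials $L_k$ have been found, in $O(M^3)$ operations, each coefficient follows from the formulas in the proof of Theorem 5 in $Mv^{O(1)}$ operations. Tabulating them therefore also stays within the bound. □

## 6 $n$-WAY ANALYSIS WRT. ARBITRARY PARAMETERS

Combining the two parts gives our main result.

**Theorem 7** *Consider a Bayesian network with a junction tree of size $S$, an output $p(a\,|\,e)$, and $m$ parameters in arbitrary positions. Let $2\le n\le m$, $N=\sum_{j\le n}\binom mj$ and $\varepsilon\in(0,1)$. The coefficients of the sensitivity functions for all sets of at most $n$ of the parameters can be computed in*
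$$O\big(N^{0.64+\varepsilon}S+N^4\big) \tag{6}$$
*operations, and also in*
$$O\big(N^{7/9+\varepsilon}S+N^{1+\varepsilon}\big) \tag{7}$$
*operations. If $m=n$ and the junction tree is a path, then $O(2^{(1/2+\varepsilon)n}S+2^{O(n/\varepsilon)})$ operations suffice.*

*Proof:* Apply Theorem 4. Since $N\ge2^n$, we have $n\le\log_2N$ and $H=O(N\log N)$. There are at most $N$ local products. Together they have $O(n^2S)$ terms and volume at most $N$. Summing bounds (a) and (b) of Theorem 6 over the products, with $\varepsilon/2$ in place of $\varepsilon$, gives (6) and (7).

If the junction tree is a path, root it at one end. The binary tree can then be built so that every inner node has a leaf as a child. For $m=n$, the side that corresponds to this leaf is at most $n\le\log_2H$, and bound (c) applies.

Repeating the computation with $a$ added to the evidence gives the $\alpha(Z)$. □

The complete procedure is as follows.

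1. Make the junction tree binary and enter the evidence $e$.
2. Choose $\lambda$ as in Theorem 4. For each link and direction, list the light sets, which are the admissible sets up to some size.
3. Compute the messages for these sets by (2), first inwards and then outwards.
4. Read off the coefficients that are available at the root. Obtain the others from the local products (3), using Theorem 6.
5. Add $a$ to the evidence, and repeat Steps 3 and 4.

For a single $n$-way analysis in a large network, (6) replaces about $2^n$ propagations by the equivalent of $O(1.56^n)$. On the networks of Theorem 3 with $\ell=4n$, we have $S\ge N^4$. Our method then takes $O(2^{(0.64+\varepsilon)n}S)$ operations, while every contraction scheme computes $\Omega(2^{2n/3}S/n)$ numbers.

For all $n$-subsets of $m$ parameters, with $n$ fixed, the factor multiplying $S$ falls from $m^{n-1}$ to $m^{0.64n+\varepsilon}$. This is an improvement for every $n\ge3$.

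## 7 CONCLUDING REMARKS

We have shown that an $n$-way analysis of a large network costs far fewer propagations than it has coefficients, wherever the parameters lie.

The bounds of Theorem 7 are asymptotic and assume exact arithmetic. They inherit the large constants of fast matrix multiplication, and we have not studied the numerical stability of the interpolation in Theorem 5. Theorem 4 needs neither ingredient. Evaluating its local products term by term already gives
$$O\Big(\sqrt{nN}\,S+N\max_K|\mathrm{dom}(K)|\Big)$$
operations, so that the factor $N$ multiplies the size of a single clique only. This is the version most likely to be useful in practice.

We have not optimised the exponent $0.64$, and we prove no matching lower bound for unrestricted algorithms. By Theorem 4, any better exponent for local products carries over to sensitivity analysis, down to the value $1/2$. Whether $1/2$ can be reached for all junction trees remains open.
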